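# Tight Error Bounds for Structural SVM with Slack Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of slack-rescaled structural SVM trained on unlimited data, and ask how much it depends on finding the most violating label exactly. For Hamming error, Bayes error $\eta$ and potentials of order $k\ge2$, the worst-case error in high dimension is $\Theta(\eta+\sqrt\eta/k)$. For unary potentials it is $\Theta(\eta)$. A pairwise model can therefore have error of order $\sqrt\eta$ under slack rescaling, while under margin rescaling its error never exceeds $2\eta$. The lower bound holds with exact inference. The upper bound, $(36-24\sqrt2)\eta+O(\sqrt\eta/k)$, holds at every stationary point of training even when inference uses only a margin-rescaling oracle, and in that setting its leading constant is optimal.

## 1 Introduction

Structural SVM learns a predictor over a large output space by minimizing a convex upper bound on its error. The two standard bounds are *margin rescaling* and *slack rescaling* [15]. Slack rescaling is harder to optimize because its inference problem does not decompose. It is often reported to be more accurate, and this has motivated several algorithms for that inference problem [12, 1, 3, 2].

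Choi, Meshi and Srebro [3] reduce slack-rescaled inference to calls to a *$\lambda$-oracle*, which solves a reweighted margin-rescaling problem. They prove that this oracle alone cannot guarantee any approximation of the largest violation. They then obtain an exact search from a stronger, constrained oracle, and apply it to pairwise Markov random fields with Hamming error. Their guarantees concern a single inference call. They do not say how accurate the trained predictor is, or how much of that accuracy is due to the stronger oracle.

The statistical literature does not answer these questions either. Max-margin losses are known to be inconsistent in general [6, 9, 8]. Conditions for the consistency of margin rescaling are given by Nowak-Vila et al. [11] and by Fei and Luo [5]. Struminsky et al. [14] quantify the inconsistency of a quadratic surrogate with restricted scores. For slack rescaling, generalization bounds [4] control the error by the value of the objective, which can exceed the Bayes error by an unbounded factor. We know of no earlier tight comparison between the error of slack rescaling and the Bayes error.

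In this paper we give such a comparison. We first show that with unrestricted scores and any metric error, every stationary point of training is within a factor $36-24\sqrt2\approx2.059$ of the Bayes error $\eta$, whichever oracle is used. Restricting the scores to potentials of order $k$ adds a term $O(\sqrt\eta/k)$. We then show that exact inference cannot remove this term for any $k\ge2$. The worst-case guarantee is thus governed by the order of the model, and the choice of oracle affects it only by a constant factor.

## 2 Problem Formulation

Let $\mathcal Y$ be a finite label set, and let the error function $L$ be a metric on $\mathcal Y$ with values in $[0,1]$. We fix an input, and let $Y\sim q$ be its random true label. The error of predicting $z$ is $R(z)=\mathbb E L(Y,z)$. A *Bayes label* $y^\circ$ minimizes $R$, and $\eta=R(y^\circ)$ is the Bayes error.

The scores $f=w^\top\phi(\cdot)$ form a linear space $\mathcal F$ of functions on $\mathcal Y$. A *prediction* of $f$ is any $\hat y\in\arg\max f$. For a true label $y$ we use the notation of [3]:
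$$h(z)=1+f(z)-f(y),\qquad g(z)=L(y,z),\qquad \Phi(z)=h(z)g(z).$$
The slack-rescaled loss and objective are
$$S(f,y)=\max_{z\in\mathcal Y}\Phi(z),\qquad S(f)=\mathbb E\,S(f,Y).$$
This is the usual setting for consistency. The sample is unlimited, the regularization vanishes, and the weights may be chosen separately for each input. Our upper bounds are concave in $\eta$, so they also hold after averaging over inputs.

Our main example is $\mathcal Y=\{0,1\}^n$, whose labels we identify with subsets of $\{1,\dots,n\}$. Here $L=d/n$, where $d$ is the Hamming distance. The *order-$k$ model* $\mathcal F_k$ consists of all sums of potentials on at most $k$ coordinates, that is, all polynomials of degree at most $k$. Thus $\mathcal F_2$ is the fully connected pairwise model, and $\mathcal F_n$ is unrestricted.

For comparison, margin rescaling minimizes $\mathbb E\max_z[L(Y,z)+f(z)-f(Y)]$. This objective is at least $R(\hat y)$. At $f=-L(y^\circ,\cdot)$ it is at most $2\eta$, by the triangle inequality. Hence margin rescaling has error at most $2\eta$ in every $\mathcal F_k$.

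This standard argument fails for slack rescaling, even with unrestricted scores. Take a star whose leaves $y_1,\dots,y_M$ lie at distances proportional to $M,M^2,\dots,M^M$ from the center. Let $q(y_j)=c/L(y_j,y_{j+1})$, with cyclic indices and a normalizing constant $c$. The center has error at most $2c$, but every $f$ satisfies
$$S(f)\ge c\sum_j\big(1+f(y_{j+1})-f(y_j)\big)=cM.$$
We therefore work with the optimality conditions instead of the optimal value.

## 3 Stationary Points of Slack Rescaling

Given a true label $y$, stochastic gradient descent (SGD) searches for a label $z$ and moves $w$ in the direction $-L(y,z)(\phi(z)-\phi(y))$. We consider two kinds of search.

- An *exact search* returns a maximizer of $\Phi$. An example is the angular search of [3], run to completion.
- A *$\lambda$-search* returns a maximizer of $h+\lambda g$ for some $\lambda>0$, chosen in any way. Examples are the binary and bisecting searches of [3].

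We call $f\in\mathcal F$ *stationary* if the expected update can vanish there. Precisely, there must be a random pair $(Y,Z)$ such that $Y\sim q$, the label $Z$ is a possible output of the search for $f$ and $Y$, and
$$\mathbb E\big[L(Y,Z)\,(\psi(Z)-\psi(Y))\big]=0\qquad\text{for all }\psi\in\mathcal F.\tag{1}$$

**Lemma 1.** *The objective $S$ attains its minimum on $\mathcal F$, and its minimizers are exactly the stationary points for exact search. For either kind of search, every output $z$ and every prediction $\hat y$ satisfy*
$$L(y,z)\ge L(y,\hat y).\tag{2}$$

*Proof.* The function $S$ is nonnegative, convex and polyhedral. For exact search, stationarity is the condition $0\in\partial S(f)$.

For (2), note that $h(\hat y)\ge\max\{1,h(z)\}$. Exact search gives $g(z)h(\hat y)\ge g(z)h(z)\ge g(\hat y)h(\hat y)$. A $\lambda$-search gives $\lambda(g(z)-g(\hat y))\ge h(\hat y)-h(z)\ge0$. ∎

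We do not claim that SGD with a $\lambda$-search always converges. Suppose, however, that $\lambda$ stays in a compact subset of $(0,\infty)$ and that the step sizes satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then, almost surely, the limit is stationary whenever it exists. To see this, take a limit point of the step-weighted empirical distributions of the pairs $(y_t,z_t)$. Its first marginal is $q$ by martingale convergence, and its pairs are possible outputs by continuity. It satisfies (1) because the total displacement of $w$ is bounded.

## 4 Error Bounds

Throughout, $\kappa=36-24\sqrt2$. For labels $y,z$ and a prediction $\hat y$ we write
$$\ell=L(y,z),\quad a=L(y,\hat y),\quad r=L(y,y^\circ),\quad r'=L(z,y^\circ),\quad D=L(\hat y,y^\circ).$$
For the random pair $(Y,Z)$ we then have $\mathbb Ea=R(\hat y)$ and $\mathbb Er=\eta$.

### 4.1 Geometrical interpretation of stationarity

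Map each pair $(y,z)$ to the point $(r,r')$ in the plane. By (2) and the triangle inequality,
$$D\le a+r\le\ell+r\le 2r+r'.\tag{3}$$
So if the prediction is far from $y^\circ$, a true label near $y^\circ$ must be paired with a label farther out. Equation (1) says that these outward moves are balanced by inward moves. Inward moves start far from $y^\circ$, and can be charged to the Bayes error. The next lemma, proved in Appendix A, gives the best way to make this charge.

**Lemma 2.** *There is a nondecreasing, $2\kappa$-Lipschitz function $\Psi$ on $[0,\infty)$, constant on $[1,\infty)$, such that for all $\rho,\rho'\in[0,1]$ with $2\rho+\rho'\ge1$,*
$$\Psi(\rho')-\Psi(\rho)\ \ge\ 1-\frac{\kappa\rho}{\rho+\rho'}.$$

A restricted model may only be able to approximate $\Psi$. This is enough, provided that the approximation is monotone.

**Lemma 3.** *Let $D>0$, and let $P$ be nondecreasing on $[0,1]$ with $|P(x)-\Psi(x/D)|\le\epsilon$ there. Then every pair satisfying (2) has*
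$$\ell\,\big(P(r')-P(r)\big)\ \ge\ (1-2\epsilon)a-(\kappa+4\epsilon)r.$$

*Proof.* Let $\rho=\min\{r/D,1\}$, $\rho'=\min\{r'/D,1\}$ and $\Delta=\Psi(\rho')-\Psi(\rho)$. By (3), Lemma 2 applies to $\rho,\rho'$.

Suppose $r'\ge r$. Since $P$ is monotone and $\ell\ge a$, the left side is at least $a\Delta-2\epsilon a$. We have $a\le r+\min\{r',D\}=r+D\rho'$ and $D\rho\le r$, so $a\rho\le r(\rho+\rho')$. Hence $a\Delta\ge a-\kappa r$.

Suppose $r'<r$. Then $\ell\le2r$, so the left side is at least $\ell\Delta-4\epsilon r$. Since $r'\rho\le r\rho'$, we have $\ell\rho\le(r+r')\rho\le r(\rho+\rho')$. Hence $\ell\Delta\ge\ell-\kappa r\ge a-\kappa r$. ∎

### 4.2 Error with the $\lambda$-oracle

Applying (1) to $\psi=P(L(y^\circ,\cdot))$ for a suitable polynomial $P$ gives our upper bound (see Appendix B).

**Theorem 1.** *Suppose $\mathcal F$ contains $L(y^\circ,\cdot)^j$ for $j=1,\dots,k$, as $\mathcal F_k$ does. Let $f$ be stationary for an exact search or for a $\lambda$-search. Then every prediction of $f$ satisfies*
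$$R(\hat y)\ \le\ \kappa\eta+C\,\frac{\sqrt\eta}{k},$$
*where $C$ is an absolute constant. If $\mathcal F$ contains all functions on $\mathcal Y$, then $R(\hat y)\le\kappa\eta$.*

The theorem makes no assumption on how well the search approximates $\max\Phi$. It therefore applies even to the instances of [3, Theorem 1], on which the $\lambda$-oracle misses almost all of the violation. Its leading constant is optimal, as we show in Appendix C.

**Theorem 2.** *For every $\kappa'<\kappa$ and arbitrarily large $n$, there are a distribution on $\{0,1\}^n$ and a score $f\in\mathcal F_n$, stationary for a $\lambda$-search, whose unique prediction has $R(\hat y)\ge\max\{\kappa'\eta,1/3\}$. The same holds for exact search for every $\kappa'<2$.*

Taking $k=n\to\infty$ shows that $\kappa$ cannot be lowered in Theorem 1, whatever the value of $C$. With unrestricted scores, exact search can improve the worst-case ratio by less than three percent.

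### 4.3 Limitation of exact search

One might expect the second term of Theorem 1 to be the price of inexact inference. The following theorem, proved in Appendix D, shows that it comes from the objective itself.

**Theorem 3.** *Let $k\ge2$, $0<\eta_0\le10^{-8}/k^2$ and $n\ge3240\,k/\sqrt{\eta_0}$. There are a distribution on $\{0,1\}^n$ and a label $B$ such that*
$$\eta\le\eta_0,\qquad q(y^\circ)\ge1-2000k\sqrt{\eta_0},\qquad R(B)\ge\frac{\sqrt{\eta_0}}{13000\,k},$$
*and every minimizer $f$ of $S$ on $\mathcal F_k$ has $f(B)\ge f(z)+1$ for all $z\ne B$.*

For fixed $k$ and $\eta_0\to0$, slack rescaling thus rejects, with a full margin, a label whose probability tends to one. Margin rescaling has error at most $2\eta_0$ on the same problem. The failure persists under sufficiently weak $\ell_2$ regularization, since the regularized solutions converge to a minimizer of $S$.

The cause is the factor $L(Y,Z)$ in (1), which gives extra weight to rare, heavily corrupted labels. These labels flatten the score around $y^\circ$, so that the most violating label for $y^\circ$ lies far away. A closer label $B$ can then overtake $y^\circ$ without increasing the loss on $y^\circ$. Pairwise potentials suffice to single out such a label.

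### 4.4 Unary potentials

Without pairwise potentials this failure cannot occur (see Appendix E).

**Theorem 4.** *Every prediction of every minimizer of $S$ on $\mathcal F_1$ satisfies $R(\hat y)\le17\eta$.*

Together, these results determine the worst case for every order.

**Corollary 5.** *Let $0<\eta_0\le1/2$ and $n\ge3240\,k/\sqrt{\eta_0}$. Consider all distributions on $\{0,1\}^n$ with Bayes error at most $\eta_0$, all minimizers of $S$ on $\mathcal F_k$, and all their predictions. The supremum of the error is*
$$\Theta(\eta_0)\quad\text{if }k=1,\qquad\qquad \Theta\Big(\eta_0+\frac{\sqrt{\eta_0}}k\Big)\quad\text{if }k\ge2,$$
*with absolute implied constants.*

*Proof.* The upper bounds are Theorems 1 and 4. A distribution on two complementary labels can have Bayes error exactly $\eta_0$, which gives the lower bound $\eta_0$. This suffices unless $k\ge2$ and $\eta_0\le10^{-8}/k^2$, and in that case Theorem 3 applies. ∎

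## 5 Summary

The $\lambda$-oracle can fail badly on a single inference problem. Yet for every $k\ge2$, its stationary points satisfy an error bound of the best order that exact slack rescaling can guarantee. What matters in the worst case is the order of the model. Once interactions are present, slack rescaling needs potentials of order about $1/\sqrt\eta$ to stay within a constant factor of the Bayes error, while margin rescaling does so at every order.

These are worst-case results for freely chosen potentials, and they do not contradict the gains observed with limited features and data. They concern integral labels, and do not cover the fractional labels of LP relaxations. For exact search with unrestricted scores, we have located the optimal constant only within $[2,\,36-24\sqrt2]$.

## Appendix A: Proof of Lemma 2

Let $\delta=(3-2\sqrt2)/6=0.02859\ldots$, so that $\kappa=2/(1-\delta)$. Substitute $t=(1-\rho)/(1+\rho)$ and $t'=(1-\rho')/(1+\rho')$, both in $[0,1]$. The hypothesis becomes $t(1+2t')\le1$, and
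$$\frac{\rho'-\rho}{\rho+\rho'}=\frac{t-t'}{1-tt'}=t-t'+\omega(t,t'),\qquad \omega(t,t')=\frac{(t-t')tt'}{1-tt'}.$$
The function $\omega$ is antisymmetric, and it is nondecreasing in $t$ for $t\ge t'$. For $x\in[0,\frac12]$ put
$$v(x)=\omega(\tfrac12,x)=\frac{x(1-2x)}{4-2x},\qquad \Omega(x)=\omega\Big(\frac1{1+2x},x\Big)=\frac{x(1-2x)}{1+2x}.$$
Differentiating gives $|v'|\le4/9$. We have $v\le1/25$ because $50x^2-27x+4>0$. Writing $\Omega=(3-u-2/u)/2$ with $u=1+2x$ shows that $\Omega\le3\delta$, and that $\Omega$ increases on $[0,\frac18]$.

Define the 1-Lipschitz function
$$e(t)=\begin{cases}\min\{\delta,v(t)\},&t\le\frac12,\\ \max\{-\delta,\frac12-t\},&t\ge\frac12.\end{cases}$$
Set $\Psi(\rho)=\frac\kappa2(e(t)-t)$ on $[0,1]$, and extend it by a constant. Since $-2\le dt/d\rho<0$, the function $\Psi$ is nondecreasing and $2\kappa$-Lipschitz. Also,
$$1-\frac{\kappa\rho}{\rho+\rho'}=\frac\kappa2\Big(\frac{\rho'-\rho}{\rho+\rho'}-\delta\Big).$$
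It therefore remains to prove
$$\omega(t,t')+e(t)-e(t')\le\delta.\tag{4}$$

*Case 1: $t\le t'$.* The hypothesis gives $t\le\frac12$. If $t'\le\frac12$, then $\omega(t,t')\le0$, $e(t)\le\delta$ and $e(t')\ge0$. If $t'>\frac12$, then $\omega(t,t')\le-v(t)\le-e(t)$ and $e(t')\ge-\delta$. Either way, (4) holds.

*Case 2: $t'<t\le\frac12$.* Here $\omega(t,t')\le v(t')$, which proves (4) if $e(t')=v(t')$. Otherwise $e(t')=\delta$, and we need $\omega(t,t')+e(t)\le2\delta$. If $t\le\frac49$, this follows from
$$\omega(t,t')\le\frac{t^3}{4(1-t^2)}\le\frac{16}{585}<\delta.$$
If $t>\frac49$, then $\omega(t,t')+e(t)\le v(t')+v(t)\le\frac1{25}+\frac4{243}<2\delta$.

*Case 3: $t>\frac12$.* The hypothesis gives $t'<\frac12$ and $tt'\le\frac14$. For $x\in[\frac12,t]$ we then have
$$\partial_x\omega(x,t')=\frac{1-t'^2}{(1-xt')^2}-1\le\frac79.$$
So if $e(t)=\frac12-t$, the left side of (4) is at most $v(t')-e(t')\le\frac1{25}-\delta<\delta$.

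If $e(t)=-\delta$, we use $\omega(t,t')\le\Omega(t')$. Since $\Omega-2\delta\le\delta$, it suffices to show that $\Omega-v\le2\delta$ on $[0,\frac12]$. Note that $v(x)=\Omega(x)\frac{1+2x}{4-2x}$. For $x\ge\frac18$ this gives $\Omega-v\le\frac23\Omega\le2\delta$. For $x\le\frac18$ it gives $\Omega-v\le\frac34\Omega(\frac18)=\frac9{160}<2\delta$. ∎

## Appendix B: Proof of the upper bound

For $x=\sin^2\theta$ and an integer $m\ge1$, consider the normalized Fejér kernel
$$K_m(x)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2=\frac1{m^2}\sum_{i,j=1}^m\cos2(i-j)\theta.$$
It is a polynomial of degree $m-1$ in $x$, and it is nonnegative on $[0,1]$. On this interval,
$$1-\frac{m^2x}3\ \le\ K_m(x)\ \le\ \min\Big\{1,\frac1{m^2x}\Big\}.\tag{5}$$
The lower bound follows from $\cos2j\theta\ge1-2j^2x$ and $\sum_{i,j}(i-j)^2\le m^4/6$.

The next lemma uses the classical method of convolving with a bell-shaped kernel [7].

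**Lemma 4.** *For $D\in(0,1]$ and $k\ge1$, there is a polynomial $P$ of degree at most $k$, nondecreasing on $[0,1]$, with $|P(x)-\Psi(x/D)|\le C_1/(k\sqrt D)$ there. The constant $C_1$ is absolute.*

*Proof.* The function $T(\theta)=\Psi(\sin^2\theta/D)$ is even, $\pi$-periodic and nondecreasing on $[0,\pi/2]$. It is $4\kappa/\sqrt D$-Lipschitz, because it varies only where $|\sin\theta|\le\sqrt D$.

Let $m=\lceil k/3\rceil$ and $J(\theta)=\int_{\sin^2\theta}^1K_m(x)^3\,dx$. This is a polynomial in $\sin^2\theta$ of degree $3m-2\le k$. It is nonnegative, and nonincreasing in $\sin^2\theta$. By (5),
$$J(\theta)\le\min\Big\{\frac2{m^2},\frac1{2m^6\sin^4\theta}\Big\},\qquad J(\theta)\ge\frac2{9m^2}\ \text{ for }|\theta|\le\frac1{2m}.$$
So a random variable $X$ on $[-\pi/2,\pi/2]$ with density $cJ$ has $\mathbb E|X|=O(1/m)$.

The convolution $\tilde T(\theta)=\mathbb E\,T(\theta-X)$ is a cosine polynomial in $2\theta$ of degree at most $k$. It therefore equals $P(\sin^2\theta)$ for a polynomial $P$ of degree at most $k$. The Lipschitz bound gives $|\tilde T-T|=O(1/(k\sqrt D))$. Finally, for $\theta\in[0,\pi/2]$,
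$$\tilde T'(\theta)=c\int_0^{\pi/2}T'(\alpha)\,\big[J(\theta-\alpha)-J(\theta+\alpha)\big]\,d\alpha\ \ge0,$$
since $\sin^2(\theta+\alpha)-\sin^2(\theta-\alpha)=\sin2\theta\sin2\alpha\ge0$. ∎

When $k^2\eta$ is small, a different polynomial gives a better estimate.

**Lemma 5.** *Under the hypotheses of Theorem 1, $D\le132\eta+12\sqrt\eta/k$.*

*Proof.* We may assume $D>4\eta$. Let $m=\min\{\lceil k/2\rceil,\lfloor D^{-1/2}\rfloor\}$ and $P(x)=\int_0^xK_m^2$. Then $P$ is nondecreasing and has degree $2m-1\le k$. By (5), $P(1)\le2/m^2$ and $P'\ge2/3$ on $[0,D/2]$.

We apply (1) to $\psi=P(L(y^\circ,\cdot))$. If $r\le D/4$, then (3) gives $\ell\ge3D/4$ and $r'\ge D/2$, so $\ell(P(r')-P(r))\ge D^2/8$. By Markov's inequality, this event has probability at least $1-4\eta/D$. The integrand is negative only if $r'<r$, and then it is at least $-2rP(1)\ge-4r/m^2$. Therefore
$$D(D-4\eta)\le\frac{32\eta}{m^2}\le128\,\eta\max\{k^{-2},D\}.$$
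So either $D\le132\eta$ or $(D-4\eta)^2\le128\eta/k^2$. ∎

**Proof of Theorem 1.** Let $A=R(\hat y)$, so that $A\le\eta+D$. We may assume $A>\kappa\eta$, which gives $D\ge A/2>0$. If $\mathcal F$ is unrestricted, then (1) and Lemma 3 with $P(x)=\Psi(x/D)$ give $A\le\kappa\eta$.

In general, if $k^2\eta\le1$, then $\eta\le\sqrt\eta/k$ and Lemma 5 gives $A\le145\sqrt\eta/k$.

If $k^2\eta>1$, we use (1) and Lemma 3 with the polynomial of Lemma 4, whose constant term cancels in (1). With $\epsilon=C_1/(k\sqrt D)$ and $C_2=4\sqrt2C_1$, we obtain
$$A-\kappa\eta\le2\epsilon A+4\epsilon\eta\le4\epsilon A\le C_2\sqrt A/k.$$
It follows that $\sqrt A\le\sqrt{\kappa\eta}+C_2/k\le(\sqrt\kappa+C_2)\sqrt\eta$. Substituting this into the last display proves the theorem. ∎

## Appendix C: Optimality of the constant

In the remaining appendices we compute $g$, $\Phi$, $S$ and $\ell$ with $d$ in place of $L=d/n$. This changes neither the minimizers nor the stationary points.

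**Proof of Theorem 2.** Let $m$ be large and $p=\lfloor(\sqrt2-1)m\rfloor$. Take disjoint sets $y_1,y_2,y_3$ of sizes $p$, $2m-p$ and $2m+p$. Let $\hat y$ consist of $y_1$, of $m$ elements of $y_3$, and of $m-1$ new elements, so that $n=5m+p-1$. With cyclic indices, the distances $\ell_i=d(y_i,y_{i+1})$ satisfy
$$\ell_1=2m,\qquad\ell_2=4m,\qquad\ell_3=2m+2p,\qquad d(y_i,\hat y)=\ell_i-1.$$
Let $q(y_i)=c/\ell_i$. If $Z=y_{i+1}$ whenever $Y=y_i$, then (1) holds for every $\psi$ by telescoping.

Put $u_i=(2n)^{i-4}$ for $i=1,2,3$. Let $f(\hat y)=0$ and $f(y_i)=-u_i$, and let $f=-1$ elsewhere. For the true label $y_i$, query the oracle at $\lambda_i=2u_{i+1}$. It maximizes $f(z)+\lambda_id(y_i,z)$.

The value at $\hat y$ is positive, and the value at $y_{i+1}$ exceeds it by $u_{i+1}$. Any label with score at most $-2nu_{i+1}$ has nonpositive value, and so does $y_i$. The only remaining competitor is $y_1$ when $i=2$, and it has both a lower score and a smaller distance than $\hat y$. So the oracle returns $y_{i+1}$, and $f$ is stationary.

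Comparing with the empty label, and writing $\beta=p/m$, we get
$$\frac{R(\hat y)}\eta\ge\frac{\sum_i(1-1/\ell_i)}{\sum_i|y_i|/\ell_i}=\frac{3-o(1)}{1+\frac\beta4+\frac1{2(1+\beta)}}\ \longrightarrow\ \frac{12}{3+2\sqrt2}=\kappa.$$
Also $R(\hat y)\ge(2m-1)/n\ge1/3$ for large $m$.

For exact search, partition $n=3m-1$ coordinates into sets $y_1,y_2,\hat y$ of sizes $m,m,m-1$. Let $q$ be uniform on $\{y_1,y_2\}$. Set $f(y_1)=f(y_2)=0$ and $f(\hat y)=1/(2m)$, and let $f=-1$ elsewhere. Each of $y_1,y_2$ is the most violating label for the other, so (1) holds. Here $R(\hat y)=(2m-1)/n$ and $\eta\le m/n$. ∎

## Appendix D: Proof of the limitation of exact search

We first bound a polynomial near zero by its values at the squares. These interpolation nodes, and the factorial estimate below, come from the dual polynomial for OR of Špalek [13], who credits ideas of Buhrman and Szegedy. We add a Fejér factor to make the weights decay faster.

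**Lemma 6.** *Let $u$ be a polynomial of degree at most $k$ with $u(0)=0$. Then for $x\in[0,1]$,*
$$|u(x)|\le9x\sum_{j=1}^{2k}\frac{|u(j^2)|}{j^4}.$$

*Proof.* Let $M=2k$ and $Q(x)=u(x)K_k(x/M^2)/x$, a polynomial of degree less than $M$. We interpolate $Q$ at $1^2,\dots,M^2$. On $[0,1]$, the $j$th Lagrange basis polynomial has absolute value at most
$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(M!)^2}{(M-j)!\,(M+j)!}\le2.$$
By (5), $K_k(j^2/M^2)\le4/j^2$ and $K_k(x/M^2)\ge11/12$. Thus $\frac{11}{12}|u(x)|\le8x\sum_j|u(j^2)|/j^4$. ∎

**Proof of Theorem 3.** Set
$$\gamma=k^2\eta_0,\qquad s=\Big\lfloor\frac n{5k^2}\Big\rfloor,\qquad\sigma=s\sqrt\gamma,\qquad b=\Big\lfloor\frac\sigma{324}\Big\rfloor,\qquad p=\frac{3\gamma s}b.$$
The hypotheses give $\sqrt\gamma\le10^{-4}$ and $\sigma\ge n\sqrt{\eta_0}/(10k)\ge324$. Hence $\sigma/648\le b\le s/324$ and $p\le1944\sqrt\gamma$.

Fix a set $B$ of size $b$. Its complement $B^c$ has at least $4k^2s$ elements. The true label $Y$ is

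- the set $B$, with probability $p$;
- a uniformly random subset of $B^c$ of size $sj^2$, with probability $\gamma/j^6$, for each $j=1,\dots,2k$;
- the empty set otherwise.

We call labels of the second kind *noisy*. We have $q(\emptyset)\ge1-2000\sqrt\gamma>1/2$, so $y^\circ=\emptyset$. Furthermore,
$$\mathbb E|Y|=\gamma s\sum_jj^{-4}+pb\le5\gamma s\le\eta_0n,\qquad \mathbb E|Y|^2=\gamma s^2\sum_jj^{-2}+pb^2\le2\sigma^2,$$
and $R(B)\ge b/(2n)\ge\sqrt{\eta_0}/(13000k)$. It remains to show that every minimizer $f$ has $S(f,B)=0$, since this is equivalent to the claimed margin.

*Step 1: symmetrization.* Average $f$ over all permutations of $B^c$. By convexity, no orbit of labels contributes more to $S$ than before. Since $f$ is a minimizer, each orbit contributes exactly as before. In particular $S(f,B)$ is unchanged, so we may assume that $f$ is symmetric.

As in [10], we then have $f(\emptyset)-f(z)=u(|z|)$ for $z\subseteq B^c$, where $u(x)$ is a linear combination of $\binom x1,\dots,\binom xk$.

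*Step 2: the score is flat near $\emptyset$.* Consider the competitor $f_0(z)=-|z|/(2\sigma)$. Using $d(y,z)\le|y|+|z|$ and the AM–GM inequality,
$$S(f_0,y)\le\frac\sigma2\Big(1+\frac{|y|}\sigma\Big)^2\le\sigma+\frac{|y|^2}\sigma.$$
So $S(f)\le3\sigma$, and $\xi:=S(f,\emptyset)\le6\sigma\le s$. Since $\xi\ge sj^2(1-u(sj^2))$, we get $u(sj^2)\ge0$ for $j\le2k$.

A noisy label of size $sj^2$ has loss at least $sj^2u(sj^2)$, as the choice $z=\emptyset$ shows. Therefore
$$\gamma s\sum_j\frac{u(sj^2)}{j^4}\le3\sigma.$$
Lemma 6, applied to $x\mapsto u(sx)$, now gives $|u(x)|\le27x/\sigma$ on $[0,s]$. Consequently,
$$|u(x)|\le\tfrac12\ \text{ for }0\le x\le6b,\qquad\text{and}\qquad\xi\ge6b\,(1-u(6b))\ge3b.\tag{6}$$

*Step 3: the label $B$ is isolated.* Let $(Y,Z)$ be the pair given by Lemma 1. The function $\psi(z)=|z\cap B|\cdot d(z,B)$ lies in $\mathcal F_2$, is nonnegative, and vanishes on the support of $q$. By (1), $\psi(Z)=0$ almost surely. So either $Z=B$ or $Z\subseteq B^c$. Applying (1) to the indicator of one coordinate of $B$ then gives
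$$\mathbb E\big[d(B,Z);\,Y=B\big]=\mathbb E\big[d(Y,B);\,Z=B\big].\tag{7}$$

*Step 4: the label $B$ has no loss.* Suppose $S(f,B)>0$. Whenever $Y=B$, we then have $Z\subseteq B^c$ and $f(Z)>f(B)-1$. So the left side of (7) is at least $pb=3\gamma s$. The noisy labels contribute at most
$$\sum_j\gamma j^{-6}(sj^2+b)\le2\gamma s\sum_jj^{-4}<3\gamma s$$
to the right side. Hence the pair $(Y,Z)=(\emptyset,B)$ has positive probability. This means that $\xi=bH$, where $H=1+f(B)-f(\emptyset)$. By (6), $H\ge3$.

Let $z$ be a value taken by $Z$ when $Y=B$. Then
$$1-u(|z|)=1+f(z)-f(\emptyset)>H-1\ge2.$$
It follows that $bH=\xi\ge|z|(H-1)$, so $|z|\le3b/2$. But $u(|z|)<-1$, which contradicts (6). ∎

## Appendix E: Unary potentials

**Proof of Theorem 4.** Flip coordinates so that $\hat y=\emptyset$. Up to a constant, $f(z)=-w(z)$, where $w(z)=\sum_{i\in z}w_i$ and all $w_i\ge0$. In this proof $D=|y^\circ|$ and $r=d(Y,y^\circ)$ are also unnormalized, and we may assume $D\ge1$.

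Let $(Y,Z)$ be the pair given by Lemma 1. If $Y\ne\emptyset$, then $\Phi(Z)\ge\Phi(\emptyset)>0$, and deleting an element of $Y$ from $Z$ would increase $\Phi$. So $Y$ and $Z$ are always disjoint, and
$$\ell=|Y|+|Z|,\qquad h=h(Z)=1+w(Y)-w(Z)\ge0.$$
For each coordinate $i$, equation (1) reads
$$\mathbb E[\ell;\,i\in Y]=\mathbb E[\ell;\,i\in Z].\tag{8}$$
Thus the same set $V$ of coordinates occurs with positive probability in $Y$ and in $Z$. This set contains $y^\circ$.

*The weights on $V$ are nearly equal.* Let $W=w_i$ be the largest of them, and take a pair $(y,z)$ of positive probability with $i\in z$. Every $j\in V$ with $w_j<W$ lies in $y\cup z$, since otherwise exchanging $i$ for $j$ would increase $\Phi$. Deleting $i$ does not increase $\Phi$, so $(\ell-1)(h+W)\le\ell h$, that is, $\ell W\le h+W$. Therefore
$$\sum_{j\in V}(W-w_j)=\ell W-w(y)-w(z)\le1+W-2w(z)\le1.\tag{9}$$

*Bounds on $\ell$.* Let $\Lambda=\min\{|V|,1/W\}$, with $\Lambda=|V|$ if $W=0$. For any pair of positive probability, (9) gives $0\le h\le2+W|Y|-W|Z|$. Together with $\ell\le|V|$, this gives
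$$\ell\le2|Y|+2\Lambda.$$
If $\ell<|V|$, adding an unused coordinate of $V$ to $Z$ does not increase $\Phi$, so $1-\ell W\le h\le(\ell+1)W$. Thus $\Lambda\le2\ell+1$, and this also holds when $\ell=|V|$. In particular, $\Lambda\le2\mathbb E\ell+D$.

*Conclusion.* Let $\beta=|y^\circ\setminus Y|\le\min\{r,D\}$. Summing (8) over $i\in y^\circ$ gives $\mathbb E[\ell(D-\beta)]\le\mathbb E[\ell\beta]$. Since $|Y|=(D-\beta)+(r-\beta)$, we have $|Y|\beta\le Dr$. Hence
$$D\,\mathbb E\ell\le2\,\mathbb E[\ell\beta]\le4(D+\Lambda)\,n\eta\le8(D+\mathbb E\ell)\,n\eta.$$
This implies $\min\{D,\mathbb E\ell\}\le16n\eta$. Finally,
$$nR(\hat y)=\mathbb E|Y|\le\min\{\mathbb E\ell,\,D+n\eta\}\le17n\eta.\qquad∎$$
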